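# Nearly Linear Derivative-Free Algorithm for Black-Box Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box ensemble learning is a standard application of zeroth-order optimization. One seeks the best linear blend of $N$ models on a test set whose labels are hidden, and each evaluation returns one score. General derivative-free convex optimization needs about $N^2$ evaluations to reach high accuracy. However, the ensemble learner knows the predictions of its own models, and general methods do not use them. In this paper, we ask what this knowledge is worth for losses other than the squared error. We propose an algorithm (BlendZO) that finds an $\varepsilon$-optimal blend from $O(N\log^{10}M)$ scores, each rounded to $O(\log M)$ decimals. Here $M$ bounds $1/\varepsilon$, the problem size and the magnitude of the data. The result holds for arbitrary unknown convex Lipschitz losses if a submission may set some predictions to zero. For piecewise linear losses, such as the absolute, quantile and hinge losses, values of the objective alone suffice. The bound is optimal up to the logarithmic factor.

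## 1. Introduction

Zeroth-order methods are used in machine learning when an objective can be evaluated but not differentiated. Black-box ensemble learning is a typical example. Lian et al. (2016) and Gu et al. (2018) tested their algorithms AsySZO and AsySZO+ by blending 237 models on about six million KDD-Cup ratings, treating the true ratings as hidden. In such a task the scarce resource is the number of scores.

However, this objective is only partly a black box. The losses are hidden, but the matrix of predictions is known. It is natural to ask how many scores are needed once this matrix is used.

The available answers are summarized in Table 1. Specifically, Shamir (2017) minimized convex Lipschitz functions with $O(N/\varepsilon^2)$ values. Protasov (1996) and Lee et al. (2018) reached high accuracy with $\widetilde O(N^2)$ values. Kerger (2026) and Zhang et al. (2026) showed that the quadratic dependence is essentially necessary for general convex functions, for deterministic and randomized methods respectively.

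A few methods do use the predictions. Quiz blending (Töscher et al., 2009) needs $N+1$ scores, but relies on an identity for the squared loss. For the absolute loss, Chen & Dereziński (2021) and Parulekar et al. (2021) obtained relative error $\varepsilon$ by reading $\widetilde O(N/\varepsilon^2)$ individual labels. Label inference (Aggarwal et al., 2021) recovers every label, so it needs a total number of reported digits linear in the size of the test set.

*Table 1. Queries needed for error $\varepsilon$, with Lipschitz constants and radii suppressed. (C and PL stand for convex and piecewise linear.)*

| Reference | Loss | Uses predictions | Query | Complexity |
|---|---|---|---|---|
| Shamir (2017) | C | No | Blend | $O(N/\varepsilon^2)$ |
| Protasov (1996); Lee et al. (2018) | C | No | Blend | $\widetilde O(N^2)$ |
| Töscher et al. (2009) | Squared | Yes | Blend | $N+1$ |
| Chen & Dereziński (2021); Parulekar et al. (2021) | Absolute | Yes | Label | $\widetilde O(N/\varepsilon^2)$ |
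| This paper | C and PL | Yes | Blend | $\widetilde O(N)$ |
| This paper | C | Yes | Submission | $\widetilde O(N)$ |

We know of no earlier subquadratic bound at high accuracy, even for the mean absolute error. We close this gap up to logarithmic factors, with no sparsity, smoothness or strong convexity assumption. Thus, the whole optimization costs as many scores as polylogarithmically many finite-difference gradients.

**Notations.**

- $N$ and $l$ are the numbers of models and samples, and $a_i\in\mathbb R^N$ is the $i$-th row of the prediction matrix $A$.
- $\mathcal R=\{a_1,\dots,a_l,e_1,\dots,e_N\}$, where the $e_n$ are the coordinate vectors.
- $x^*$ is a minimizer of the objective $f$, and $f^*=f(x^*)$.
- $\|\cdot\|$ is the Euclidean norm, $M$ is the size bound of Assumption 2, and $\Lambda=\ln M$.

**Organization.** Section 2 presents BlendZO, and Section 3 gives its query complexity. Section 4 applies the result to common losses, and Section 5 concludes. The proofs are in the Appendix.

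## 2. Nearly Linear Zeroth-Order Algorithm

In this section, we state the problem, review the existing approach and the reason for its cost, and then describe BlendZO.

### 2.1. Problem Statement

We consider
$$\min_{x\in\mathbb R^N} f(x)=\sum_{i=1}^l\phi_i(a_i^\top x).\tag{1}$$
The rows $a_i$ are known. The convex functions $\phi_i$ are unknown and contain the labels and sample weights, as in $\phi_i(s)=|s-c_i|/l$.

A submission that uses the blend $x$ on the first $k$ samples and predicts zero on the others has score
$$f_{[k]}(x)=\sum_{i\le k}\phi_i(a_i^\top x)+\sum_{i>k}\phi_i(0).$$
In the **submission model**, a query is a pair $(x,k)$. Any leaderboard that accepts a file of predictions provides such queries. In the **blend model**, only $k=l$ is allowed, which is the usual zeroth-order oracle for $f$.

The answer is a fixed function of the query and is within $\delta$ of the true score. We write $\widetilde f(x)$ for the answer when $k=l$. Only queries are counted. Computation between queries is free and exact.

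### 2.2. Brief Review of AsySZO+

AsySZO+ (Gu et al., 2018) estimates partial derivatives by central differences. Each outer loop computes a full gradient estimate, which takes $2N$ scores. The inner loop corrects this estimate on random mini-batches and coordinates. The method is designed for general smooth finite sums, so it does not look at $A$.

### 2.3. Quadratic Cost of Black-Box Methods

A gradient costs about $N$ scores, and a cutting-plane method needs about $N$ gradients. The following known result, which we quote only for comparison, shows that the product cannot be avoided in general.

**Theorem 1** (Dorn et al., 2026, Theorem 2.1). *Let $0<\varepsilon\le LR^2/32$. Suppose an algorithm finds, with probability at least $2/3$, an $\varepsilon$-minimizer of every $L$-smooth convex quadratic on $\mathbb R^N$ that has a minimizer of norm at most $R$. Then it needs $\Omega(N\min\{N,\sqrt{LR^2/\varepsilon}\})$ exact values.*

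For the mean squared error with known $A$, the function $f(x)-\|Ax\|^2/l$ is affine, so $N+1$ scores determine it. This is quiz blending. The absolute error has no such identity. Its objective depends on all $l$ labels, and $\widetilde O(N)$ rounded scores cannot identify them when $l\gg N$.

### 2.4. New BlendZO Algorithm

BlendZO takes $\widetilde O(N)$ steps and spends polylogarithmically many scores per step on average. For $\sigma>0$, define the Huber function
$$h(r,\sigma)=\max_{|y|\le1}\Big\{yr+\tfrac{1-y^2}{2}\sigma\Big\}.\tag{2}$$
It equals $(r^2+\sigma^2)/(2\sigma)$ for $|r|\le\sigma$ and $|r|$ otherwise. Hence $\sigma/2\le h(r,\sigma)\le|r|+\sigma/2$.

The algorithm maintains an explicit function of a point $x$ and a symmetric matrix $P\succ0$:
$$\Phi(x,P)=\frac{\|x\|^2+\|P\|_F^2}{2M^2}-\ln\det P+\ell(x)+\sum_k h\big(b_k^\top x-\beta_k,\|Pb_k\|\big).\tag{3}$$
Here $\ell$ is affine and each $b_k$ is a nonzero multiple of a row. Initially $\ell=0$ and the sum is empty. The parameters are
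$$J=\lceil6\Lambda\rceil,\quad H=\lceil3\log_2M\rceil,\quad W=128J\sqrt\Lambda,\quad \gamma=\frac1{1200W^2H},\quad T=\Big\lceil\frac{4000N\Lambda}{\gamma}\Big\rceil .$$

The outer loop keeps an interval $[F,F+\Delta]$ containing $f^*$. The inner loop repeats three steps.

1. **Probe.** Let $(m,S)$ minimize $\Phi$. Choose $z_1,\dots,z_J$ with
$$\frac{\|Sa\|}{64\sqrt\Lambda}\le\max_j|a^\top z_j|\le\frac{\|Sa\|}{16}\qquad\text{for all }a\in\mathcal R.\tag{4}$$
Draw an offset $o\sim\mathcal N(0,M^{-10}I)$ and put $\bar m=m+o$. Query the probe points $y_j^\pm=\bar m\pm z_j$.

2. **Compute.** With $d_{ij}=|a_i^\top z_j|$, define the hidden quantities
$$g=\sum_{j,\pm}\nabla f(y_j^\pm),\qquad \kappa_{ij}=\phi_i'(a_i^\top\bar m+d_{ij})-\phi_i'(a_i^\top\bar m-d_{ij}),$$
$$K_i=\sum_j\kappa_{ij}d_{ij},\qquad K=\sum_iK_i .$$
All these derivatives exist almost surely. Obtain a measurement $\widetilde K$ of $K$ (Lemma 3), and set
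$$Z=\max\Big\{\Delta/2,\ \Delta+\widetilde K+\sum_{j,\pm}\big(\widetilde f(y_j^\pm)-F\big)\Big\}.$$
Compute a random estimate $\widehat v$ of $v=Sg/(WZ)$ (Lemma 2). Draw a row $a$, equal to $a_i$ with probability $K_i/Z$, or no row with the remaining probability (Lemma 3).

3. **Update.** Put $\xi=\gamma W\widehat v$ and $b=8\gamma a/\|Sa\|$. Replace $\Phi$ by
$$\Phi^+(x,P)=\Phi(x,P)+\langle\xi,S^{-1}(x-m)\rangle+h\big(b^\top(x-m),\|Pb\|\big).\tag{5}$$
If no row was drawn, set $b=0$ and omit the last term.

**Algorithm 1** BlendZO

```
Input: A, M, δ.
Δ ← 2M²,  F ← f̃(0) − M² − δ.
while Δ ≥ 1/M do
    for each of ⌈2Λ⌉ independent runs do
        Reset Φ. Repeat Probe, Compute and Update T times.
    end for
    x̂ ← the probe point of these runs with the lowest reported score.
    F ← f̃(x̂) − Δ/4 − δ,  Δ ← Δ/2.
end while
Output: x̂.
```

A run is abandoned if it is about to exceed $C_0T\Lambda^3$ queries, where $C_0$ is a large absolute constant, or to query a point of norm above $M^6$.

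## 3. Nearly Linear Query Complexity

We first give the assumptions, then discuss the two main difficulties, and finally state the complexity bounds.

### 3.1. Assumptions

**Assumption 1 (Lipschitz losses).** *Each $\phi_i:\mathbb R\to\mathbb R$ is convex and $L_i$-Lipschitz, with $\sum_iL_i\le1$.*

**Assumption 2 (Bound of size).** *The rows are nonzero integer vectors. A known integer $M\ge M_0$ bounds $N$, $l$, every $\|a_i\|$ and the norm of a minimizer $x^*$. The scores have error at most $\delta=M^{-90}$.*

**Assumption 3 (Queries).** *Either we are in the submission model, or we are in the blend model and the $\phi_i$ are piecewise linear with at most $M$ breakpoints in total.*

Here $M_0$ is a sufficiently large absolute constant. Predictions with finitely many decimals become integers after rescaling $x$, and zero rows only add a constant to $f$. Labels, weights and breakpoints may be real. The target accuracy is $1/M$, so any accuracy is obtained by enlarging $M$.

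### 3.2. Difficulties for Query Complexity Analysis

#### 3.2.1. Cost of a Gradient

A gradient estimate from one random direction has second moment of order $N\|g\|^2$, which would bring back the cost $N^2$. The known rows let us avoid this factor.

**Definition 1 (Row body).** *Given $S$, let $u_a=Sa/\|Sa\|$ for $a\in\mathcal R$. The row body is $\mathcal B=\operatorname{conv}\{\pm u_a\}$, and $\|e\|_*=\max_a|\langle u_a,e\rangle|$.*

Let $\Gamma=\sum_{j,\pm}(f(y_j^\pm)-f^*)$ and $D=\langle g,\bar m-x^*\rangle$. The next lemma is the key property of problem (1).

**Lemma 1.** *Suppose (4) holds and each $\phi_i$ is differentiable at each $a_i^\top y_j^\pm$. Then*

*(a) $\Gamma\le D+K$;*

*(b) $\sum_{i,j}\kappa_{ij}|a_i^\top(\bar m-x^*)|\le D+2K$;*

*(c) $Sg\in W(\Gamma+K)\,\mathcal B$.*

By (c), the normalized gradient $v$ lies in $\mathcal B$ whenever $Z\ge\Gamma+K$. Every vector of $\mathcal B$ has a cheap and nearly unbiased estimate.

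**Lemma 2.** *Let $v\in\mathcal B$, and suppose that $\langle v,w\rangle$ can be measured within $M^{-4}$ for any $w\in\{\pm1\}^N$. With $O(\Lambda^2)$ measurements in expectation, one can produce $\widehat v$ such that*
$$\|\widehat v\|_*\le3,\qquad\mathbb E\|\widehat v\|^2\le6H,\qquad\|\mathbb E\widehat v-v\|_*\le2M^{-3}.$$
*The first bound and the cost bound hold whatever the measurements return.*

**Remark 1.** The estimator combines randomized telescoping (Rhee & Glynn, 2015) with a constraint in the style of the Dantzig selector (Candès & Tao, 2007). Wang et al. (2018) used sparse recovery for zeroth-order gradients under a sparsity assumption. Lemma 1(c) replaces such an assumption here.

#### 3.2.2. Hidden Curvature

Near the kinks of the losses, a gradient step may make no progress, and the scale $S$ must shrink instead. Lemma 1(b) bounds the cost at $x^*$ of penalizing a row drawn according to its curvature. Such a row can be drawn from scores alone.

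**Lemma 3.** *Let $\rho=10^{-3}M^{-2}$. Fix $m$, $S\preceq MI$ and directions satisfying (4). Under Assumptions 1–3, with probability at least $1-M^{-2}$ the offset is* good*, meaning that $\|o\|\le\rho$, the derivatives in Step 2 exist, and the following hold.*

*(a) The number $K$, and $\langle g,w\rangle$ for any $\|w\|\le M^2$, can each be measured within $M^{-6}$ by $O(\Lambda)$ queries.*

*(b) For any $Z\ge\max\{K,M^{-2}\}$, the row in Step 2 can be drawn with $O(\Lambda^2)$ queries and total variation error at most $M^{-2}$, where parallel rows are identified.*

Parallel rows give the same update (5), so identifying them is harmless. In the blend model, the proof locates a kink and reads off its normal, an idea used in the reconstruction of ReLU networks (Milli et al., 2019).

### 3.3. Query Complexity Analysis

We measure progress by
$$\Psi=\Phi(x^*,\rho I)-\min\Phi+N\ \ge N.$$
The next lemma controls $\min\Phi$. By induction, it also shows that the minimizer in Step 1 always exists.

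**Lemma 4.** *Let $\Phi$ have the form (3) and a minimizer $(m,S)$. Then*

*(a) $S\preceq MI$;*

*(b) $|\langle e,S^{-1}(x^*-m)\rangle|\le4\Psi\|e\|_*$ for all $e$;*

*(c) if $\|\xi\|_*\le1/8$ and $\|Sb\|\le1$, then $\Phi^+$ has a minimizer, and*
$$\min\Phi^+\ge\min\Phi-2\|\xi\|^2+\|Sb\|/4 .$$

**Lemma 5.** *Let $F\le f^*\le F+\Delta$ and $\Delta\ge1/M$. Fix an iteration whose offset is good and whose probe points all satisfy $f(y_j^\pm)>f^*+\Delta/4$. If the row is drawn from its exact law, then*
$$\mathbb E\Psi^+\le(1+M^{-2})\Psi-\gamma/30 .$$

**Remark 2.** Initially $\Psi=O(N\Lambda)$. Thus, a good probe point is likely to appear within $O(N\Lambda/\gamma)$ iterations. The log-determinant potential follows the volumetric cutting-plane method of Vaidya (1996), and the optimality condition for $S$ is a form of Lewis position (Lewis, 1978). Blikstad et al. (2022) used cutting planes from a short known list to obtain nearly linear communication for bipartite matching. In our problem the gradients come from no short list, which is why Lemmas 1 and 2 are needed.

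**Theorem 2.** *Under Assumptions 1–3, BlendZO makes $O(N\log^{10}M)$ queries, all at points of norm at most $M^6$. With probability at least $1-1/M$, its output satisfies $f(\widehat x)\le f^*+1/M$.*

**Theorem 3.** *Let $N$ be large and $M=3N^2$. In either query model, an algorithm that reaches error $1/M$ with probability at least $1/2$ on all instances satisfying Assumptions 1–3 needs $\Omega(N)$ queries.*

## 4. Application to Ensemble Learning

We return to the blending task, with the squared error replaced by the absolute error.

**Corollary 1.** *Let $U\ge1$ and $0<\varepsilon<1$. Let $A\in\mathbb Z^{l\times N}$ be known, with full column rank and smallest singular value at least $1/U$. Let $c\in\mathbb R^l$ be hidden, and suppose all entries of $A$ and $c$ are at most $U$ in absolute value. With probability at least $1-\varepsilon$, BlendZO finds an $\varepsilon$-minimizer of $\|Ax-c\|_1/l$ from $O(N\log^{10}(2lU/\varepsilon))$ values, each rounded to $O(\log(2lU/\varepsilon))$ decimals.*

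Indeed, $\|Ax^*-c\|_1\le\|c\|_1$ gives $\|x^*\|\le U\|Ax^*\|_1\le2lU^2$. So Theorem 2 applies with $M=\max\{M_0,\lceil2lU^2/\varepsilon\rceil\}$.

Given a bound on $\|x^*\|$, Theorem 2 also covers the quantile and hinge losses in the blend model, and the Huber and log-cosh losses in the submission model. The algorithm does not need to know the loss or the sample weights. In particular, the score may be computed on a secret subset of the test set.

We report no experiments. The constants and the precision have not been optimized, and the stated parameters are not practical for 237 models.

## 5. Conclusion

General derivative-free convex optimization needs about $N^2$ values at high accuracy. We showed that ensemble learning with known predictions needs only $\widetilde\Theta(N)$ rounded scores. This settles the query complexity up to logarithmic factors for all convex Lipschitz losses in the submission model, and for piecewise linear losses in the blend model. General convex losses in the blend model remain open. The only missing ingredient there is the sampler of Lemma 3(b).

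## Appendix

Throughout, inequalities that hold for all sufficiently large $M$ are used without comment.

### A. Proof of Lemma 1

Since $0\in\partial f(x^*)$, there are $\lambda_i\in\partial\phi_i(a_i^\top x^*)$ with $\sum_i\lambda_ia_i=0$. Put
$$\psi_i(s)=\phi_i(a_i^\top x^*+s)-\phi_i(a_i^\top x^*)-\lambda_is .$$
Each $\psi_i$ is convex, nonnegative and zero at $0$. Moreover, $f(x)-f^*=\sum_i\psi_i(a_i^\top(x-x^*))$.

Let $s_i=a_i^\top(\bar m-x^*)$ and $p_{ij}^\pm=\psi_i'(s_i\pm d_{ij})$. Then $\kappa_{ij}=p_{ij}^+-p_{ij}^-\ge0$, and
$$g=\sum_{i,j}(p_{ij}^++p_{ij}^-)a_i,\qquad D=\sum_{i,j}(p_{ij}^++p_{ij}^-)s_i,\qquad\Gamma=\sum_{i,j,\pm}\psi_i(s_i\pm d_{ij}).$$

(a) Sum the inequalities $\psi_i(s_i\pm d_{ij})\le p_{ij}^\pm(s_i\pm d_{ij})$.

(b) We drop the indices and show that $\kappa|s|\le(p^++p^-)s+2\kappa d$. If $|s|>d$, then $p^\pm s\ge0$, so $(p^++p^-)s\ge\kappa|s|$. If $|s|\le d$, then $p^-\le0\le p^+$, so $|p^++p^-|\le\kappa$. The right side is then at least $\kappa d\ge\kappa|s|$.

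(c) Fix $i$, and take the index $j$ that maximizes $d_{ij}$. For this index write $d,\kappa,p^\pm$, and let $\bar p=\max\{|p^+|,|p^-|\}$. By monotonicity of $\psi_i'$, we have $|p_{ij'}^\pm|\le\bar p$ for every $j'$. We claim that
$$d\bar p\le\psi_i(s_i+d)+\psi_i(s_i-d)+\kappa d.$$
If $p^-\le0\le p^+$, this follows from $\bar p\le\kappa$. If $p^->0$, then $\bar p=p^-+\kappa$ and $\psi_i(s_i+d)\ge\psi_i(s_i-d)+2dp^-\ge dp^-$. The case $p^+<0$ is symmetric.

By (4), $\|Sa_i\|\sum_{j'}|p_{ij'}^++p_{ij'}^-|\le64\sqrt\Lambda\,d\cdot2J\bar p=Wd\bar p$. Summing over $i$ shows that $Sg$ is a combination of the $u_{a_i}$ whose absolute coefficients sum to at most $W(\Gamma+K)$. ∎

### B. Proof of Lemma 2

Note that $e\in\lambda\mathcal B$ implies $\|e\|^2\le\lambda\|e\|_*$.

Set $v_0=0$. For $k=1,\dots,H$, draw $n_k=\lceil C_12^k\Lambda\rceil$ fresh uniform sign vectors $w$, where $C_1$ is a large absolute constant. Let $\theta_w$ be the measured value of $\langle v,w\rangle$, and form
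$$\widetilde v_k=v_{k-1}+\frac1{n_k}\sum_w\big(\theta_w-\langle v_{k-1},w\rangle\big)w .$$
Let $v_k$ be the shortest vector of $\mathcal B$ with
$$\|v_k-\widetilde v_k\|_*\le2^{-k-1},\qquad\|v_k-v_{k-1}\|_*\le3\cdot2^{-k}.$$
If there is none, put $v_k=v_{k-1}$.

Suppose that $e=v-v_{k-1}$ satisfies $\|e\|_*\le2^{1-k}$, as it does for $k=1$. Since $e\in2\mathcal B$, we have $\|e\|^2\le2^{2-k}$. The variable $\langle e,w\rangle\langle u_a,w\rangle$ has mean $\langle e,u_a\rangle$. As a product of sub-Gaussian variables, it has sub-exponential norm at most $B=O(2^{-k/2})$.

Bernstein's inequality (Vershynin, 2018, Section 2.8) says that an average of $n$ independent copies deviates from its mean by more than $s$ with probability at most $2\exp(-cn\min\{s^2/B^2,s/B\})$. For $s=2^{-k-2}$ and $n=n_k$, this is at most $M^{-6}$. The measurement errors add at most $M^{-4}\sqrt N\le2^{-k-2}$.

Hence $\|\widetilde v_k-v\|_*\le2^{-k-1}$, except with probability $2M^{-5}$. In that case $v$ itself satisfies both constraints, so $\|v_k-v\|_*\le2^{-k}$. Since $\|v_H-v\|_*\le2$ always, induction gives
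$$\|\mathbb Ev_H-v\|_*\le2^{-H}+4HM^{-5}\le2M^{-3}.$$

The estimator first picks an independent level $k\in\{1,\dots,H\}$ with probability $2^{-k}$. It computes only $v_1,\dots,v_k$ and returns $\widehat v=2^k(v_k-v_{k-1})$. With the remaining probability it returns $0$.

Telescoping gives $\mathbb E\widehat v=\mathbb Ev_H$. By construction, $\|\widehat v\|_*\le3$ and $\widehat v\in2^{k+1}\mathcal B$. Thus $\|\widehat v\|^2\le6\cdot2^k$ and $\mathbb E\|\widehat v\|^2\le6H$. The expected number of measurements is $\sum_{k\le H}2^{-k}O(2^k\Lambda)=O(\Lambda^2)$. ∎

### C. Proof of Lemma 3

By (4), $\|z_j\|\le M^2$ and $d_{ij}\le M^2/16$. Put $n=M^{20}$, $\mu=M^{-62}$ and $\nu=M^{-26}$. Divide each segment $[y_j^-,y_j^+]$ into $n$ equal cells. There are at most $Mn$ grid points. Almost surely, every $\phi_i$ is differentiable at $a_i^\top y$ for every grid point $y$. By Markov's inequality, $\|o\|\le\rho$ except with probability $M^{-3}$.

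*Directional derivatives.* The measures $\phi_i''$ have total mass at most $2$. For a grid point $y$, put
$$\omega(y)=\sum_i\phi_i''\big([a_i^\top y-\mu M^3,\ a_i^\top y+\mu M^3]\big).$$
For all $k$ and all $\|w\|\le M^2$, convexity gives
$$\Big|\frac{f_{[k]}(y+\mu w)-f_{[k]}(y-\mu w)}{2\mu}-\langle\nabla f_{[k]}(y),w\rangle\Big|\le M^3\omega(y).$$
The density of $a_i^\top o$ is at most $M^5$, so $\mathbb E\omega(y)\le4\mu M^8$. Except with probability $M^{-3}$, every grid point therefore has $\omega(y)\le4\mu nM^{12}$. Two queries then measure any such directional derivative within $4\mu nM^{15}+\delta/\mu\le\nu$. Together with
$$\sum_{i\le k}K_i=\sum_j\big\langle\nabla f_{[k]}(y_j^+)-\nabla f_{[k]}(y_j^-),z_j\big\rangle\tag{6}$$
for $k=l$, this proves (a).

*Separation of kinks in the blend model.* Nonparallel integer rows $a,a'$ have Gram determinant at least $1$. So $(a^\top o,a'^\top o)$ has density at most $M^{10}$. A given cell meets a given breakpoint hyperplane of $a$ only if $a^\top o$ lies in a fixed interval of length at most $M^2/n$.

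Take a union bound over at most $Mn$ cells and $M^2$ pairs of breakpoints. Except with probability $M^{17}/n=M^{-3}$, no cell meets breakpoints of two nonparallel rows.

We call $o$ good if none of the three exceptional events occurs, and fix a good $o$.

*Drawing an item.* In the submission model, the items are the samples, with masses $K_i$. In the blend model, the items are the cells, ordered segment by segment. A cell $[y,y']$ on segment $j$ has mass $\langle\nabla f(y')-\nabla f(y),z_j\rangle\ge0$. The masses of the cells that belong to one class of parallel rows sum to the total of $K_i$ over that class.

In both models, at most $M^2$ items have positive mass. Any prefix sum of the masses can be measured within $2J\nu$ by $O(J)$ queries, using (6) or telescoping.

Draw $\vartheta$ uniformly from $[0,Z]$. Use binary search to find the first prefix sum above $\vartheta$, and return no row if there is none. This takes $O(\Lambda^2)$ queries. Every comparison is correct unless $\vartheta$ is within $2J\nu$ of one of at most $M^2+1$ distinct prefix sums. This has probability at most $M^5\nu$, which proves (b) in the submission model.

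*Identifying the row of a cell.* The probability of selecting a cell of mass below $M^{-7}$ is at most $M^2M^{-7}/Z\le M^{-3}$. For any other selected cell, $\chi=\nabla f(y')-\nabla f(y)$ is a multiple of a row $a$, with $\|\chi\|\le2M$ and $\langle\chi,z_j\rangle\ge M^{-7}$.

Draw $w\sim\mathcal N(0,I)$, and return no row if $\|w\|>M^2$. This has probability at most $M^{-3}$. Otherwise, eight queries measure
$$\frac{\langle\chi,w\rangle}{\langle\chi,z_j\rangle}=\frac{a^\top w}{a^\top z_j}$$
within $4\nu M^7+8\nu M^{17}\le\nu M^{18}$. Among the rows $a'$ with $a'^\top z_j\ne0$, return one whose ratio $a'^\top w/a'^\top z_j$ is closest to the measured value.

If $a'$ is not parallel to $a$, the difference of their ratios is a centered Gaussian. Its standard deviation is at least $\operatorname{dist}(a,\mathbb Ra')/|a^\top z_j|\ge M^{-3}$. So a nonparallel row is returned with probability at most $2\nu M^{22}$. The error probabilities sum to less than $M^{-2}$. ∎

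### D. Proof of Lemma 4

Write the first term of (3) as $N$ terms $\frac12(r^2+\sigma^2)$, with $b_k=e_n/M$ and $\beta_k=0$ for $n=1,\dots,N$. Let $k$ range over these terms and the Huber terms, and call the corresponding function $h_k$.

At $(m,S)$, put $r_k=b_k^\top m-\beta_k$, $\sigma_k=\|Sb_k\|$ and $u_k=Sb_k/\sigma_k$. Let $y_k=\partial_rh_k(r_k,\sigma_k)$ and $\tau_k=\sigma_k\partial_\sigma h_k(r_k,\sigma_k)\ge0$. Differentiating $\Phi$ in $x$ and in $P^2$ gives
$$\nabla\ell+\sum_ky_kb_k=0,\qquad\sum_k\tau_ku_ku_k^\top=I.\tag{7}$$
In particular $\sum_k\tau_k=N$. The quadratic terms contribute $S^2/M^2$ to the second sum, which proves (a).

*A scalar inequality.* We drop the index $k$. For each $|\zeta|\le1/4$ there is $\theta$ with $|\theta-1|\le\frac{17}{16}|\zeta|$ such that, for all $t\in\mathbb R$ and $q>0$,
$$h(r+\sigma t,\sigma q)-h(r,\sigma)-y\sigma t\ge\tau\big[\zeta t+\theta(q-1)-\zeta^2/2\big].\tag{8}$$

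- For a quadratic term, the left side is $\tau(t^2+q^2-1)/2$, and $\theta=1$ works.
- For a Huber term with $|r|\ge\sigma$, we have $\tau=0$, and (8) follows from convexity with $\theta=1$.
- For a Huber term with $|r|<\sigma$, we have $y=r/\sigma$ and $\tau=\sigma\eta$, where $\eta=(1-y^2)/2$. Use the point $y+\eta\zeta\in[-1,1]$ in (2), and put $\theta=1-y\zeta-\eta\zeta^2/2$. The left side is then at least $\tau[\zeta(y+t)+\theta q-1]=\tau[\zeta t+\theta(q-1)-\eta\zeta^2/2]$.

*Summation.* Fix $(x,P)$. Put $t_k=\langle u_k,S^{-1}(x-m)\rangle$ and $X=(S^{-1}P^2S^{-1})^{1/2}$. Then $\det X=\det P/\det S$, and
$$q_k:=\|Pb_k\|/\sigma_k=\|Xu_k\|\ge u_k^\top Xu_k .$$
Choose any numbers $|\zeta_k|\le1/4$, and let $Q=\sum_k\tau_k\theta_ku_ku_k^\top$. Then $\frac12I\preceq Q\preceq\frac32I$.

Write $Sb=\alpha u$ with $\|u\|=1$ and $0\le\alpha\le1$. The new Huber term in (5) is at least $\|Pb\|/2\ge\frac\alpha2u^\top Xu$. Summing (8) and using (7), we obtain
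$$\begin{aligned}\Phi^+(x,P)-\min\Phi\ \ge\ &\sum_k\tau_k\big[(\zeta_k+\langle u_k,\xi\rangle)t_k-\zeta_k^2/2\big]\\&+\operatorname{tr}\big((Q+\tfrac\alpha2uu^\top)X\big)-\ln\det X-\operatorname{tr}Q.\end{aligned}\tag{9}$$
The minimum of the second line over $X\succ0$ is
$$N+\ln\det(Q+\tfrac\alpha2uu^\top)-\operatorname{tr}Q\ \ge\ \ln(1+\alpha/3)-\|Q-I\|_F^2 .$$
Here we used the matrix determinant lemma and $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$.

By (7), $\sum_{k'}\tau_{k'}\langle u_k,u_{k'}\rangle^2=1$ for each $k$. The AM–GM inequality then gives
$$\|Q-I\|_F^2=\sum_{k,k'}\tau_k\tau_{k'}(\theta_k-1)(\theta_{k'}-1)\langle u_k,u_{k'}\rangle^2\le\sum_k\tau_k(\theta_k-1)^2\le\tfrac32\sum_k\tau_k\zeta_k^2 .$$
Since $\ln(1+\alpha/3)\ge\alpha/4$, we conclude that
$$\Phi^+(x,P)-\min\Phi\ge\sum_k\tau_k\big[(\zeta_k+\langle u_k,\xi\rangle)t_k-2\zeta_k^2\big]+\alpha/4.\tag{10}$$

(b) Apply (10) at $(x^*,\rho I)$ with $\xi=0$, $b=0$ and $\zeta_k=\frac14\operatorname{sign}t_k$. This gives $\sum_k\tau_k|t_k|\le4\Psi$. By (7), $S^{-1}(x^*-m)=\sum_k\tau_kt_ku_k$. Each $u_k$ is some $\pm u_a$, so the claim follows.

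(c) Take $\zeta_k=-\langle u_k,\xi\rangle$ in (10). Then $\sum_k\tau_k\zeta_k^2=\|\xi\|^2$, which gives the stated bound.

For existence, take $\zeta_k=-\langle u_k,\xi\rangle+\frac18\operatorname{sign}t_k$ in (9). This yields
$$\Phi^+(x,P)\ge\min\Phi-2N+\tfrac18\|S^{-1}(x-m)\|+\tfrac12\operatorname{tr}X-\ln\det X .$$
Hence the sublevel sets of $\Phi^+$ are compact subsets of its domain, and a minimizer exists. ∎

### E. Proof of Lemma 5

The measurement errors in $Z$ total at most $\Delta/2$, so
$$\Gamma+K\le Z\le\Gamma+K+4J\Delta .$$
By hypothesis, $\Gamma>J\Delta/2$. Hence $J/(2M)\le Z\le9(\Gamma+K)$.

Lemma 1(c) gives $v\in\mathcal B$. For a sign vector $w$, Lemma 3(a) measures $\langle v,w\rangle=\langle g,Sw\rangle/(WZ)$ within $M^{-4}$. So Lemma 2 applies.

We always have $\|\xi\|_*\le3\gamma W\le1/8$ and $\|Sb\|\le8\gamma\le1$. Lemma 4(c), the bound $h(r,\sigma)\le|r|+\sigma/2$ and $\|o\|\le\rho$ give
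$$\Psi^+-\Psi\le\langle\xi,S^{-1}(x^*-m)\rangle+|b^\top(x^*-\bar m)|+\tfrac32\rho\|b\|+2\|\xi\|^2-\tfrac14\|Sb\|.$$

We bound the five expectations. By Lemma 2, Lemma 4(b) and $\|g\|\le2JM$,
$$\mathbb E\langle\xi,S^{-1}(x^*-m)\rangle\le\frac\gamma Z(-D+2JM\rho)+M^{-2}\Psi .$$
By $d_{ij}\le\|Sa_i\|/16$ and Lemma 1(b),
$$\mathbb E|b^\top(x^*-\bar m)|=\frac{8\gamma}Z\sum_{i,j}\frac{\kappa_{ij}d_{ij}}{\|Sa_i\|}|a_i^\top(x^*-\bar m)|\le\frac\gamma{2Z}(D+2K).$$
In the same way, $\sum_i\kappa_{ij}\le2$ gives $\mathbb E\|b\|\le\gamma JM/Z$. Finally,
$$2\mathbb E\|\xi\|^2\le12\gamma^2W^2H=\frac\gamma{100},\qquad\frac14\mathbb E\|Sb\|=\frac{2\gamma K}Z .$$

Adding these bounds and using Lemma 1(a), we get
$$\mathbb E\Psi^+-(1+M^{-2})\Psi\le-\frac{\gamma(D+2K)}{2Z}+\frac{7\gamma JM\rho}{2Z}+\frac\gamma{100}\le\gamma\Big(-\frac1{18}+\frac7{1000}+\frac1{100}\Big)\le-\frac\gamma{30}.\qquad∎$$

### F. Proof of Theorem 2

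*Directions.* Take $z_j=Sw_j/(64\sqrt\Lambda)$ with independent standard Gaussian vectors $w_j$. Condition (4) says that $1\le\max_j|\langle u_a,w_j\rangle|\le4\sqrt\Lambda$ for all $a$. It fails with probability at most $2M(0.69^J+2JM^{-8})<1/2$. The condition can be checked without queries, so we redraw until it holds.

*One run.* Suppose that $F\le f^*\le F+\Delta$, and first ignore the abandonment rules. The initial minimizer is $(0,MI)$. Hence
$$\Psi_0\le1+N+N\ln(M/\rho)\le4N\Lambda .$$
Also $T=O(N\Lambda^5)$, so $T\le M^2/100$.

Couple each drawn row with a row from the exact law, using Lemma 3(b). Let $E_t$ be the event that, in each of the first $t$ iterations, the offset is good, the two rows agree, and all probe points have value above $f^*+\Delta/4$. Put $Y_t=\Psi_t\mathbf 1_{E_t}$.

Condition on the past and on the next directions and offset. If $E_t$ and the hypotheses of Lemma 5 hold, then $Y_{t+1}$ is at most the value of $\Psi^+$ obtained with the exact row. Otherwise $Y_{t+1}=0$. Therefore, for $t<T$,
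$$\mathbb EY_{t+1}\le(1+M^{-2})\mathbb EY_t-\frac\gamma{30}\Pr(E_T).$$
It follows that $\mathbb EY_t\le5N\Lambda$ for all $t\le T$. Since $Y_T\ge0$, it also follows that
$$\Pr(E_T)\le\frac{150N\Lambda}{\gamma T}<0.04 .$$
A bad offset or a disagreement of rows occurs with probability at most $2TM^{-2}\le0.02$.

Now consider abandonment. By Lemmas 2 and 3, an iteration makes $O(\Lambda^3)$ queries in expectation. For large $C_0$, the budget is therefore exceeded with probability at most $0.1$.

Lemma 4(a,b) gives $\|m-x^*\|\le4M\Psi$. With a good offset, a query of norm above $M^6$ thus requires $\Psi\ge M^4$. The probability that $Y_t\ge M^4$ for some $t<T$ is at most $5TN\Lambda/M^4\le0.01$.

Altogether, with probability at least $0.8$, the run queries a probe point of value at most $f^*+\Delta/4$.

*The outer loop.* Since $f$ is $M$-Lipschitz, $f(0)-M^2\le f^*\le f(0)$. So the initial interval contains $f^*$.

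Given a valid interval, all $\lceil2\Lambda\rceil$ runs fail with probability at most $M^{-3}$. Otherwise,
$$f^*-\delta\le\widetilde f(\widehat x)\le f^*+\Delta/4+\delta .$$
The new $F$ then satisfies $F\le f^*\le F+\Delta/4+2\delta\le F+\Delta/2$, so the next interval is valid.

There are $O(\Lambda)$ outer iterations, and all of them succeed with probability at least $1-1/M$. The last one has $\Delta<2/M$, so $f(\widehat x)-f^*\le\Delta/4+2\delta\le1/M$. The total number of queries is $O(\Lambda^2\cdot T\Lambda^3)=O(N\Lambda^{10})$. ∎

### G. Proof of Theorem 3

This is the usual counting argument. Take $A=I$ and $\phi_i(s)=|s-c_i|/N$, with $c$ uniform in $\{1,\dots,N\}^N$. Round the scores to multiples of $\delta$.

For a fixed query, the possible scores lie in an interval of length $N$. So there are at most $N/\delta+2$ possible answers. An output with error at most $1/M$ satisfies $\|\widehat x-c\|_1<1/2$, which determines $c$.

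A deterministic algorithm with $n$ queries therefore succeeds for at most $(N/\delta+2)^n$ label vectors. Averaging over the randomness of the algorithm gives $(N/\delta+2)^n\ge N^N/2$. Since $\ln(1/\delta)=O(\ln N)$, we get $n=\Omega(N)$. ∎
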